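# Capacity Limits of Multi-Agent Scheduling with Inertial Constraints and Disobedient Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with top speed $v_{\rm M}$ that occupy a shared resource over a length $L$ can pass it at the rate $v_{\rm M}/L$ if they trust each other. This article asks how much of that rate remains when obedient agents must be safe from disobedient ones. We consider identical agents on separate tracks whose acceleration bound does not exceed their braking bound $a_{\rm m}$, and we allow all deterministic protocols.

Suppose first that observations have a delay $\tau$ and that observations and messages may fail. Tolerating one unidentified disobedient agent then limits the rate to $3\sqrt{a_{\rm m}/L}$ for every $v_{\rm M}$, and the least average headway is within absolute constant factors of $L/v_{\rm M}+\tau+\sqrt{L/a_{\rm m}}$. When $v_{\rm M}$ exceeds an explicit threshold, we determine this headway exactly. It is then the same for one disobedient agent as for any number, and a message-free protocol approaches it.

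With instantaneous and reliable observations, one disobedient agent costs nothing. Two already limit the rate to the order $\sqrt{a_{\rm m}/L}$, up to a squared logarithm of the top speed, for any fixed ratio of the acceleration and braking bounds.

## I. Introduction

Vehicles at an intersection and robots at a shared passage compete for a piece of space. Because of inertia, each of them loses the ability to stop well before it gets there. It must therefore decide to cross while the future motion of the others is still open.

Work on this problem falls into two main groups. The first assumes that all agents cooperate. Slot-based and polling schemes coordinate the crossings to obtain high throughput [3], [4], and an achievable throughput under latency is derived in [5]. The second group admits uncontrolled agents and concentrates on safety. It describes safe states by extreme inputs [6], [7], or by scheduling around the periods that uncontrolled vehicles might occupy [8].

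Yang and Shen [1] combine the two concerns. They give a safe minimax policy for one agent facing one non-cooperative agent, under observations that may be late or missing. They also point out that two agents using this policy can block each other. Their sequel [2] recovers full-speed operation among vehicles that are known to cooperate.

These results leave open whether the loss of efficiency comes from a particular policy or from the lack of trust itself. Capacity calculations for single lanes [9] and simulations of trust in platoons [10] concern car following. To our knowledge, no earlier work bounds the crossing rate of all protocols that tolerate unidentified disobedient agents.

We prove such bounds in the many-agent version of the model of [1]. Throughout, protocols are deterministic, and the agents are identical, use separate tracks, and can brake at least as hard as they can accelerate. The contributions are as follows.

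- When observations and messages may fail, we determine the capacity up to absolute constants for all top speeds and delays. Above an explicit top speed we determine it exactly (Theorem 2).
- We give a message-free protocol that is safe against any number of disobedient agents and approaches the exact capacity. Under an explicit condition, which holds at zero delay, it also recovers from transient faults without deadlock (Theorem 1).
- We show that the loss persists under ideal observations. The threshold moves from one disobedient agent to two, and the capacity improves by at most a squared logarithm for a fixed acceleration ratio (Theorem 3).

Section II formulates the problem, and Section III derives an inequality that every safe protocol satisfies. Section IV presents the protocol and the capacity theorems. Sections V and VI contain discussions and numerical values, and Section VII concludes.

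*Notations:* We write $\langle p,v\rangle$ for a state and $(r)_+$ for $\max\{r,0\}$. The symbol $\triangleq$ introduces a definition.

## II. Modelling and Problem Formulation

### A. System Model

Each of the agents $s_1,\dots,s_N$ moves on its own track. Agent $s_n$ has position $p_n(t)$ and speed $v_n(t)\in[0,v_{\rm M}]$, and its acceleration lies in $[-a_{\rm m},a_{\rm M}]$. It occupies the resource when $p_n(t)\in(0,L)$. The endpoints of this open time interval are its *entry* and *release* times.

**Assumption 1.** $0<a_{\rm M}\le a_{\rm m}$.

We measure length in units of $L$ and time in units of $\sqrt{L/a_{\rm m}}$. Then $L=a_{\rm m}=1$, and the remaining kinematic parameters are

$$a\triangleq a_{\rm M}/a_{\rm m}\in(0,1],\qquad V\triangleq v_{\rm M}/\sqrt{a_{\rm m}L}.$$

We also put

$$g\triangleq\sqrt{1+a},\qquad \rho\triangleq\frac{g}{1+g},\qquad G\triangleq g(1+g).$$

A *continuation from $t$* of a trajectory is an admissible trajectory that agrees with it up to $t$. Following [1], the ACC continuation uses the largest admissible acceleration and the DEC continuation uses the smallest. A DEC-ACC continuation switches from the latter to the former after a finite, possibly zero, time. Every continuation lies between DEC and ACC.

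The *stopping point* $q_n\triangleq p_n+v_n^2/2$ is non-decreasing in time. An agent with $q_n>0$ is *committed*: all its continuations enter the resource.

### B. Formulation of the Capacity Problem

**Definition 1 (Protocol).** A protocol specifies uncommitted initial states, decision times $0=t_0<t_1<\cdots$ tending to infinity, and a deterministic policy for each agent. All of these are common knowledge. At $t_k$, each agent observes the trajectories of the others up to $t_k-\tau$, where $\tau\ge0$. It may exchange arbitrary messages, and it then fixes its trajectory on $[t_k,t_{k+1}]$.

Two kinds of fault can occur. A *disobedient* agent follows any admissible trajectory and sends any messages, and its identity is not announced. An agent in *outage* at a decision time receives no observation and no message. As in [1, Sec. II-B], outages cannot be predicted. The execution without faults is called *nominal*.

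**Definition 2 (Capacity).** A protocol is *$f$-safe* if no obedient agent ever shares the resource with another agent, in any execution with at most $f$ disobedient agents and arbitrary outages. Let $T$ be the last release time in the nominal execution, and define

$$H_f\triangleq\liminf_{N\to\infty}\ \inf_{f\text{-safe protocols}}\ \frac TN .$$

The capacity is $1/H_f$. We define $H_f^{\rm id}$ in the same way for *ideal observations*, meaning $\tau=0$ and no outages.

Throughput is measured in the nominal execution because a disobedient agent can always park on the resource. Thus $H_f$ measures the cost of being prepared for disobedience.

Every occupation lasts at least $1/V$. Agents that travel at speed $V$ one unit apart attain this bound, so $H_0=1/V$.

**Problem:** Determine $H_f$ and $H_f^{\rm id}$ for $1\le f\le\infty$.

### C. Sketch of the Article

We first show that a committing agent needs a crossing that fits between the latest release of its predecessor and the earliest entry of its successor. This gives an inequality for any three consecutive agents. A supporting plane turns these inequalities into a telescoping sum, which bounds all schedules, periodic or not. The equality case describes the optimal protocol.

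## III. Theoretical Preparations

### A. Occupation Windows

Let $A_n(t)$ be the entry time of the ACC continuation of $s_n$ from $t$, and let $D_n(t)$ be the release time of its DEC continuation. Then $A_n$ is non-decreasing, $D_n$ is non-increasing, and $D_n(t)$ is finite exactly when $q_n(t)\ge1$. The *window*

$$\mathcal W_n(t)\triangleq\big(A_n(t),D_n(t)\big)$$

contains the occupation interval of every continuation from $t$. For $t<0$ we use the values at $0$. Windows correspond to the sets $\mathcal W(\mathcal I)$ of [1] and the idle times of [8].

The robust safety condition of [1] turns out to be necessary for every protocol.

**Proposition 1.** Consider the nominal execution of a $1$-safe protocol. For all $n$ and $t\ge0$, some continuation of $s_n$ from $t$ has an occupation interval disjoint from all the windows $\mathcal W_m(t-\tau)$, $m\ne n$.

*Proof:* Let $\sigma$ be the trajectory of $s_n$ when it is in outage at every decision time after $t$. Suppose that $\sigma$ occupies the resource at a time $t'\in\mathcal W_m(t-\tau)$. At $t'$, the ACC continuation of $s_m$ from $(t-\tau)_+$ has positive position, and the DEC continuation has position below $1$. Some convex combination of the two, which is admissible, therefore occupies the resource at $t'$.

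Let $s_m$ follow this combination while sending its nominal messages up to $t$. Nobody observes a difference by time $t$. Under the same outages, $s_n$ follows $\sigma$ and meets $s_m$. ∎

### B. The Three-Agent Inequality

The *commit time* $c_n$ is the last time with $q_n\le0$, and the *commit speed* is $w_n\triangleq v_n(c_n)$. Three functions describe the motion after a commit state $\langle-w^2/2,w\rangle$.

First, the ACC continuation enters after the time

$$F(w)\triangleq\frac{w}{1+g}+\frac{(gw-V)_+^2}{2aV}.\tag{1}$$

Since $F$ is convex with $F(0)=0$ and $F(V)=V/2$, we have $F(w)\le w/2$.

Second, accelerating at the rate $a$ for a time $\eta$ gives the speed $w+a\eta$ and the stopping point $g^2\eta(2w+a\eta)/2$. Suppose that this point is at least $1$, and that the agent has not yet released the resource and now brakes. Its release time, counted from the commit time, is

$$P(w,\eta)\triangleq w+g^2\eta-R(w,\eta),\qquad R(w,\eta)\triangleq\sqrt{g^2\eta(2w+a\eta)-2}.\tag{2}$$

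Third, for $y\ge0$, crossing with entry speed $(1+g)y$ and acceleration $a$ takes the time

$$\theta(y)\triangleq\frac{\sqrt{(1+g)^2y^2+2a}-(1+g)y}{a}.\tag{3}$$

This expression is convex and decreasing on all of $\mathbb R$.

**Proposition 2.** Consider the nominal execution of a $1$-safe protocol with $T<\infty$, and number the agents by commit time. For each $i<N$ there is $\eta_i\in(0,\,c_{i+1}-c_i-\tau]$ such that $\underline D_i\triangleq c_i+P(w_i,\eta_i)$ is defined and, for $j=i+1$ and $k=i+2\le N$,

$$\underline D_i+\max\Big\{\theta\big(c_j+w_j-\underline D_i\big),\frac1V\Big\}\le c_k+F(w_k).\tag{4}$$

*Proof:* See Appendix B. ∎

### C. The Critical Headway

The next definition comes from minimizing the spacing in (4) over equally spaced agents with equal commit speeds.

**Definition 3 (Critical Parameters).** For $y\ge\tau$, put

$$\kappa(y)\triangleq-\theta'(y),\qquad \eta(y)\triangleq\frac{y-\tau}{(1+g)(1+g\kappa(y))}.$$

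Let $y_*$ be the least root of

$$G\eta(y)\Big[4\tau+\big(4-G\kappa(y)^2\big)\eta(y)-2\theta(y)\Big]=2.\tag{5}$$

Write $\kappa,\eta_*,\theta_*$ for the values at $y_*$, and define

$$h_*\triangleq\tau+\eta_*,\qquad w_*\triangleq\frac{h_*+y_*-\theta_*}{\rho},\qquad v_*\triangleq\sqrt{g^2w_*^2+2a}.\tag{6}$$

A root exists because the left side of (5) vanishes at $y=\tau$ and tends to infinity with $y$. The critical parameters depend only on $a$ and $\tau$.

**Proposition 3.** The values $R_*\triangleq R(w_*,\eta_*)$ and $P_*\triangleq P(w_*,\eta_*)$ are defined, and the following statements hold.

(i) $R_*=G(1+\kappa)\eta_*$, $\ y_*=h_*+w_*-P_*$, and $P_*+\theta_*=2h_*+w_*/(1+g)$.

(ii) $\theta_*<\frac34h_*$, $\ w_*>2\tau+4\eta_*$, and $R_*^2\le2+2g$.

(iii) If $V\ge4w_*$, there is $\lambda>0$ such that

$$(1+\kappa)P(w,\eta)+\lambda\eta-\kappa w-F(w)\tag{7}$$

is minimized at $\langle w_*,\eta_*\rangle$ among all $w\in[0,V]$ and $\eta>0$ for which it is defined.

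*Proof:* See Appendix C. ∎

## IV. Staging Protocol and Capacity

### A. Protocol Statement and Safety Guarantee

Fix a decision period $\Delta\in(0,\eta_*]$, and let $t_k=k\Delta$ and $h=h_*+\Delta$. All agents start at rest on a *staging line* at position $-d$, where $d\triangleq g^2w_*^2/(2a)$. The *plan* of $s_n$ is to wait until time $nh$ and then follow ACC. If $V\ge v_*$, it commits at speed $w_*$ and releases the resource at speed $v_*$.

A *certificate* at $t_k$ is a continuation of the plan from $t_{k+1}$ of the following kind.

- If the planned state at $t_{k+1}$ is uncommitted, it is the DEC continuation.
- Otherwise, it is a DEC-ACC continuation whose occupation interval misses $\mathcal W_m(t_k-\tau)$ for every $m\ne n$.

Storing a safe fallback is a standard device [8], [11]. To prevent deadlock we add a guard at the distance $m_*\triangleq g^2\eta_*(w_*-a\eta_*/2)$. The planned stopping point equals $-m_*$ exactly $\eta_*$ before the commit time.

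**Algorithm 1: The decision of $s_n$ at $t_k$.** The certificate stored initially is to remain at rest.

1. Store a new certificate and follow the plan up to $t_{k+1}$ if all of the following hold:
   - the plan has not been abandoned, and an observation is available;
   - a certificate exists;
   - *(guard)* the planned stopping point at $t_{k+1}$ is at most $-m_*$, or all agents of smaller index are observed to be committed.
2. Otherwise, abandon the plan permanently and follow the stored certificate.
3. If Step 2 has brought $s_n$ to rest uncommitted, wait until all agents of smaller index are observed to have released the resource. Then move to $\langle0,0\rangle$ without committing. Start ACC at the first decision time at which its occupation interval misses the observed windows of all other agents.

**Theorem 1.** Let $V\ge v_*$.

(i) Algorithm 1 is $\infty$-safe.

(ii) In the nominal execution every agent follows its plan, so $T/N\to h_*+\Delta$.

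(iii) Suppose that $m_*\ge(1+\tau\sqrt{a/2})^2$, which is always true for $\tau=0$. If the outages eventually end and every disobedient agent eventually releases the resource, then so does every obedient agent.

*Proof:* See Appendix D. ∎

**Remark 1.** The protocol uses a common clock and a fixed numbering of the agents. Under the conditions of Theorem 1(iii), these suffice to remove the deadlock of [1, Remark 1] without a central node.

### B. The Capacity

**Theorem 2.** Let $1\le f\le\infty$, $\ 0<a\le1$ and $\tau\ge0$.

(i) If $V\ge4w_*$, then

$$H_f=h_*.$$

More precisely, every $1$-safe protocol for $N\ge3$ agents then has $T\ge(N-2)h_*-V$.

(ii) For every $V>0$, we have $H_f>\tau$ and

$$2H_f\ge\frac1V+\frac1{2g^2(H_f-\tau)}-\frac{a(H_f-\tau)}4.\tag{8}$$

Moreover,

$$\max\Big\{\frac1V,\tau,\frac13\Big\}\le H_f\le2\Big(\frac1V+\tau+1\Big).\tag{9}$$

*Proof:* Part (ii) is proved in Appendix E.

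For the upper bound in (i), note that (5) gives $4Gh_*^2\ge2$. Hence $w_*>2h_*>3/4$, and so $v_*\le4w_*\le V$. Theorem 1 with $\Delta\to0$ yields $H_f\le h_*$.

For the lower bound, take any $1$-safe protocol with $T<\infty$. In the notation of Proposition 2, put $e_n\triangleq c_n+F(w_n)$ and $\zeta_n\triangleq c_n+w_n$. Convexity gives $\theta(y)\ge\theta_*-\kappa(y-y_*)$, so (4) implies

$$e_k+\kappa\zeta_j\ge(1+\kappa)\big(c_i+P(w_i,\eta_i)\big)+\theta_*+\kappa y_*.$$

Apply Proposition 3(iii), and use $\eta_i\le c_j-c_i-\tau$ and $F(w_*)=w_*/(1+g)$. By Proposition 3(i),

$$\begin{aligned}
&(e_k-e_i)+\kappa(\zeta_j-\zeta_i)+\lambda(c_j-c_i)\\
&\quad\ge\big(P_*+\theta_*-F(w_*)\big)+\kappa(P_*-w_*+y_*)+\lambda h_*\\
&\quad=(2+\kappa+\lambda)h_*.
\end{aligned}\tag{10}$$

Sum (10) over $i=1,\dots,N-2$. All of $c_n,e_n,\zeta_n$ lie in $[0,T+V]$, so the left side telescopes to at most $(2+\kappa+\lambda)(T+V)$. Thus $T+V\ge(N-2)h_*$. ∎

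The step from a supporting plane to a telescoping sum follows the dissipativity argument for optimal steady-state operation in economic control [12].

### C. Ideal Observations

Proposition 1 relies on outages. Without them an agent can react to a deviation, and this is enough to handle one opponent. It is not enough to handle two.

**Theorem 3.** Let $0<a\le1$.

(i) $H_1^{\rm id}=1/V$.

(ii) There is $c>0$, depending only on $a$, such that for all $V>0$ and $2\le f\le\infty$,

$$\frac{c}{\log_2^2(2+V)}\le H_f^{\rm id}\le2\Big(\frac1V+1\Big).$$

*Proof:* For (i), let $t_k=k\Delta$, and start $s_n$ at speed $V$ from the position $-V^2/2-n(1+V\Delta)$. Agent $s_1$ keeps the speed $V$. Every other agent keeps it until time $\Delta$ and then uses

$$v_n(t)=\min_{m<n}v_m(t-\Delta).$$

This rule is admissible and causal. It keeps each obedient agent at least one unit behind all agents of smaller index. If only $s_m$ disobeys, the agents of smaller index keep the speed $V$, and $s_m$ cannot gain on them. The protocol is therefore $1$-safe, and its headway is $1/V+\Delta$.

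The upper bound in (ii) follows from (9) with $\tau=0$. The lower bound is proved in Appendix F. ∎

## V. Discussions

### A. Intuitions

A committed agent is exposed from two sides. If its predecessor brakes, it has to arrive later. If its successor does not yield, it cannot arrive much later. At speed $w$, the predecessor's possible delay is of order $w/a_{\rm m}$, while an occupation lasts about $L/w$. The two terms balance at the headway scale $\sqrt{L/a_{\rm m}}$.

The same scale is familiar from the rule of keeping a full stopping distance, whose headway is $\min_w\,[L/w+w/(2a_{\rm m})]=\sqrt{2L/a_{\rm m}}$. Theorem 2 shows that no protocol escapes this scale when outages are possible. At zero delay, however, the optimal constants in Section VI are less than half of $\sqrt2$.

During an outage, an agent cannot tell which neighbor is deviating. It must protect itself against both, which explains why one disobedient agent costs as much as all of them. Under ideal observations, two actual opponents are needed to press from both sides.

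### B. Scope

The lower bounds allow arbitrary messages, so they also apply to a central coordinator whose instructions are lost during an outage. The upper bounds do not depend on starting at the staging line: any agent with $q_n(0)\le-d$ can first move there without committing.

Three questions remain open. The exact value of $H_f$ is not determined for $V<4w_*$. We do not know whether the logarithm in Theorem 3 can be removed. Finally, the model does not cover platoons on a common track, which need a separate rule for rear-end conflicts.

## VI. Numerical Results

Table I lists rounded solutions of (5) in normalized units. No proof depends on them.

**Table I: Critical parameters**

| $a$ | $\tau$ | $y_*$ | $h_*$ | $w_*$ | $v_*$ |
|---|---|---|---|---|---|
| 0.25 | 0 | 1.457 | 0.555 | 3.21 | 3.65 |
| 0.50 | 0 | 1.442 | 0.520 | 3.01 | 3.82 |
| 0.75 | 0 | 1.429 | 0.491 | 2.86 | 3.98 |
| 1.00 | 0 | 1.419 | 0.467 | 2.74 | 4.13 |
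| 0.75 | 0.5 | 1.313 | 0.770 | 3.10 | 4.28 |

Take the parameters $a_{\rm m}=4$, $a_{\rm M}=3$ and $L=5$ of [1] in SI units, with $\tau=0$. The staging line is about $47.7$ m before the resource, and the critical headway is $0.549$ s. No obedient agent exceeds $17.8$ m/s before releasing the resource.

For $v_{\rm M}=20$ m/s, as in [1], Theorem 1 and (8) place the capacity between $1.82$ and $2.15$ agents per second. The capacity under full trust is $4$, so every $1$-safe protocol loses at least $46\%$. For $v_{\rm M}\ge52$ m/s, Theorem 2(i) applies, and the capacity stays at $1.82$ however large $v_{\rm M}$ becomes.

## VII. Conclusion

For identical agents on separate tracks under Assumption 1, safety against disobedience imposes a throughput limit set by braking ability. When outages are possible, one unidentified disobedient agent brings this limit into force. We determined it exactly for large top speeds and up to absolute constants otherwise. With ideal observations, two disobedient agents impose the same limit up to a squared logarithm, for a fixed acceleration ratio.

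## Appendix

### A. Lemmas

**Lemma 1.**

(i) Consider a state with $p\le0<q$ and speed $v$ at time $t$. Suppose that a DEC-ACC continuation enters at $t_{\rm in}$ without being limited by the speed bound. Its entry speed is $y+g\sqrt{y^2-2q}$, where $y=t+v-t_{\rm in}$.

(ii) A trajectory with commit time $c$, commit speed $w$ and entry time $t_{\rm in}$ occupies the resource for at least $\theta(c+w-t_{\rm in})$.

*Proof:* (i) At $t_{\rm in}$, the DEC continuation has position $q-y^2/2$ and speed $y$. Switching to ACC a time $r$ earlier adds $g^2r^2/2$ to the position and $g^2r$ to the speed. Setting the position to zero gives the formula.

(ii) After $c$, the trajectory is strictly ahead of its DEC continuation from $c$, which reaches $0$ at time $c+w$. Hence $y\triangleq c+w-t_{\rm in}\ge0$. Let $u\ge y$ be the entry speed. On $[c,t_{\rm in}]$,

$$v(t)\ge\max\{c+w-t,\ u-a(t_{\rm in}-t)\},$$

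and the two lines cross in this interval. Integration gives $0\ge-y^2/2+(u-y)^2/(2g^2)$. Thus $u\le(1+g)y$, and the claim follows from (3). ∎

The next lemma is used only in Appendix F. In both places we shift positions so that the resource is $(-\frac12,\frac12)$, and we compute $q$ from the shifted position.

For an agent $s_j$ with $p_j\le0<q_j$, let $x_j$ and $z_j$ be the times it needs to reach $0$ under ACC and DEC. Along any trajectory, $t+x_j$ is non-decreasing and $t+z_j$ is non-increasing.

For another agent $s_m$, let $\alpha$ be its position after following ACC for the time $x_j$, and let $\beta$ be its position after following DEC for the time $z_j$. Put

$$\ell_{mj}(r)\triangleq p_m-p_j+(v_m-v_j)r.$$

We say that $s_m$ *mirrors* $s_j$ from $t'$ if

$$v_m(t)=\min\{V,\ v_j(t)+v_m(t')-v_j(t')\},\qquad t\ge t'.$$

Part (ii) below is a version of the description of two-vehicle capture sets by extreme inputs [6], [7]. We prove the form that we need.

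**Lemma 2.**

(i) If $v_m\le v_j$, then $\alpha\ge\ell_{mj}(x_j)$ and $\alpha\ge\beta$. If $v_m\ge v_j$, then $\alpha\ge p_m-p_j$. If $v_m\ge z_j$, then $\beta=\ell_{mj}(z_j)$.

(ii) Consider an execution of a protocol that is $2$-safe under ideal observations. Suppose that $s_j$ is obedient and that at most one agent other than $s_m$ is disobedient. Whenever $p_j\le0<q_j$, we have $\alpha\le-\frac12$ or $\beta\ge\frac12$.

*Proof:* (i) When both agents follow ACC, their speed difference does not change sign or grow in magnitude. When both follow DEC, it is constant until one of them stops. This gives every claim except $\alpha\ge\beta$.

For that claim, let $r=\min\{z_j,v_m\}$, so that $s_m$ reaches $\beta$ under DEC at time $r$. If $x_j\ge r$, clearly $\alpha\ge\beta$. Otherwise $\alpha\ge\ell_{mj}(x_j)\ge\ell_{mj}(r)\ge\beta$.

(ii) Suppose that $\alpha\ge-\varepsilon$ and $\beta\le\varepsilon$ for some $\varepsilon\in(0,\frac12)$. We steer $s_m$ so that $|p_m|\le\varepsilon$ when $s_j$ reaches $0$, which contradicts safety. Since $s_j$ fixes its trajectory at each decision time, the construction can proceed period by period.

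While $v_m<v_j$, let $s_m$ follow ACC until $\beta=\varepsilon$, then DEC until $\alpha=-\varepsilon$, and so on. Under ACC, $\alpha$ cannot decrease, and under DEC, $\beta$ cannot increase. Both inequalities therefore persist.

By (i), $\alpha\ge\varepsilon$ at the end of each ACC phase, whereas $\alpha=-\varepsilon$ at the end of each DEC phase. Since $\alpha$ is a continuous function of the states, the switches cannot accumulate. If $s_j$ reaches $0$ during this process, then $p_m=\alpha=\beta$ at that time, and we are done.

If instead $b\triangleq v_m-v_j\ge0$ at some time, let $s_m$ mirror $s_j$ from then on. The speed difference is $\min\{V-v_j(t),b\}$. This is at most $b$, and at least its value when both agents follow ACC. Agent $s_j$ reaches $0$ after a time in $[x_j,z_j]$, so at that moment $p_m$ lies between the values of $\alpha$ and $\beta$ at the start of the mirroring. ∎

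### B. Proof of Proposition 2 in Section III-B

Let $j=i+1$, and take $t>c_j$ with $q_j(t)<1$. Both $s_i$ and $s_j$ are committed at $t$. Let $\sigma_i$ and $\sigma_j$ be their continuations from Proposition 1.

The window $\mathcal W_j(t-\tau)$ is unbounded on the right, so $\sigma_i$ releases the resource by $A_j(t-\tau)$. In particular, $A_i(t-\tau)<A_j(t-\tau)$. Thus $\sigma_j$ enters after the start of $\mathcal W_i(t-\tau)$. Since it avoids this window, its entry time satisfies

$$t_{\rm in}\ge D_i(t-\tau).\tag{11}$$

It follows that $q_i(t-\tau)\ge1$ and $t-\tau>c_i$.

Compare $s_i$ with a virtual agent that ignores the speed bound. It starts from the commit state of $s_i$, accelerates at the rate $a$ until $t-\tau$, and then brakes. It releases the resource no later than $D_i(t-\tau)$.

Let $o$ be the time from commit to release under uninterrupted acceleration $a$, and note that $P(w_i,o)=o$. With $\eta=\min\{t-\tau-c_i,\,o\}$, the virtual release time is $c_i+P(w_i,\eta)$. Hence

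$$t_{\rm in}\ge c_i+P(w_i,\eta).\tag{12}$$

As $t\downarrow c_j$, the value $\eta$ tends to $\eta_i\triangleq\min\{c_j-\tau-c_i,\,o\}$. The radicand in (2) stays non-negative, so $\eta_i>0$. In particular, the commit times are strictly increasing.

Now also take $t<c_k$. The window $\mathcal W_k(t-\tau)$ is unbounded on the right, so $\sigma_j$ releases the resource by

$$A_k(t-\tau)\le A_k(c_k)=c_k+F(w_k).$$

By Lemma 1(ii), its release time is at least $t_{\rm in}+\max\{\theta(c_j+w_j-t_{\rm in}),1/V\}$. This expression increases with $t_{\rm in}$. Insert (12) and let $t\downarrow c_j$. ∎

### C. Proof of Proposition 3 in Section III-C

We omit the stars in parts (i) and (ii).

(i) Put $R=G(1+\kappa)\eta$. Definition 3 gives

$$y=\tau+R-a\eta,\qquad \rho w=2\tau+(1-a)\eta+R-\theta.\tag{13}$$

Using $g^2=\rho G$ and expanding,

$$g^2\eta(2w+a\eta)-R^2=G\eta\big[4\tau+(4-G\kappa^2)\eta-2\theta\big]=2.$$

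Thus $R=R(w,\eta)$. The other two identities follow from (2) and (13).

(ii) Let $u=(1+g)y$. By (3) and Definition 3,

$$\theta\le\frac1u,\qquad \kappa=\frac{(1+g)\theta}{\sqrt{u^2+2a}}\le\frac{1+g}{u^2},\qquad u\ge\frac R\rho\ge\frac{G\eta}\rho.\tag{14}$$

Suppose that $\theta\ge\frac34h$. Then (5) gives $G\eta h\ge\frac45$. Since $\rho<\frac35$, we get $uh>\frac43$, and so $\theta<\frac34h$, a contradiction. Therefore $\theta<\frac34h$ and

$$\rho w>y+\tfrac14h\ge\tfrac54\tau+(1+g)\eta.$$

As $(1+g)/\rho\ge4$, this gives $w>2\tau+4\eta$.

Next, $(1-\kappa)R\le G\eta\le R$. Together with (13), this yields

$$R^2+2\ge2G\eta\,\rho w\ge2G\eta(R-\theta)\ge2R^2-2\kappa R^2-2R\theta.$$

By (14), $\kappa R^2\le g\rho$ and $R\theta\le\rho$. Hence $R^2\le2+2g$.

(iii) Write $X=g^2\eta$ and $Y=2w+a\eta$, so that $R^2=XY-2$. Let $X_*,Y_*$ be the critical values. The arithmetic–geometric mean inequality gives

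$$R\le\frac{R^2Y_*}{2R_*Y}+\frac{R_*Y}{2Y_*}=\frac{Y_*X+X_*Y-4}{2R_*}-\frac{(Y-Y_*)^2}{R_*Y_*Y},$$

with equality at the critical point. In the affine term on the right, the coefficient of $w$ is $X_*/R_*=\rho/(1+\kappa)$, and that of $\eta$ is $g^2(w_*+a\eta_*)/R_*$. Set

$$\lambda\triangleq(1+\kappa)g^2\Big(\frac{w_*+a\eta_*}{R_*}-1\Big).$$

This is positive by (13), because $y_*<w_*$.

With this choice the affine terms in (7) cancel. Since $gw_*\le V$, the expression (7) exceeds its critical value by at least

$$\frac{\rho(Y-Y_*)^2}{(R_*^2+2)Y}-\frac{(gw-V)_+^2}{2aV}.\tag{15}$$

It remains to show that (15) is non-negative for $V/g\le w\le V$. By (ii), $Y_*<\frac94w_*<(2-\sqrt2)V$. Thus $Y\ge2w>Y_*$. The function $(Y-Y_*)^2/Y$ increases for $Y\ge Y_*$, so the first term of (15) is at least

$$\frac{\rho(2w-Y_*)^2}{2V(4+2g)}.$$

The affine inequality $(g-1)(2w-Y_*)\ge\sqrt2(gw-V)$ holds at $w=V/g$ and at $w=V$, and hence between them. It therefore suffices to check that

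$$\frac{(g-1)^2}{2a}\le\frac{\rho}{4+2g}.$$

This is equivalent to $g^2\le2$. ∎

### D. Proof of Theorem 1 in Section IV-A

(i) An obedient agent occupies the resource only along a trajectory that has been checked against a window of every other agent. The actual occupation of any agent lies in each of its windows.

(ii) Assume inductively that all agents have followed their plans up to $t_k$. Write $w=w_*$, $\eta=\eta_*$ and $\tau'=\tau+\Delta$, so that $h=\eta+\tau'$. Count time from the planned commit time of $s_n$, and let $r$ correspond to $t_{k+1}$. The observation refers to the time $r-\tau'$, which is $r+\eta$ after the commit time of $s_{n-1}$.

If the planned stopping point exceeds $-m_*$, then $r+\eta>0$, so the guard is satisfied. For $r\le0$ a certificate exists trivially. Let $r>0$, and let $e=w/(1+g)$ be the planned entry time.

*Successors.* Proposition 3(ii) gives $w/a\ge h+\tau'$. Thus $s_{n+1}$ is observed after its launch, and its window starts at $e+h$. The windows of later agents start no earlier.

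*Predecessors.* Let $D(r)$ be the end of the observed window of $s_{n-1}$. The windows of earlier agents end no later. For $n=1$ there is no such constraint.

The planned occupation lasts $\theta(\rho w)\le\theta_*<h$. Hence the plan itself is a certificate if $D(r)\le e$, which includes the case that $s_{n-1}$ is seen to have released the resource.

Suppose now that $D(r)>e$. Then $D(r)=P(w,r+\eta)-h$. Put

$$y_0=y_*+\Delta,\qquad \xi=R(w,r+\eta)-R_*,\qquad \omega=D(0)-D(r)=\xi-g^2r.$$

We have $D(0)=w-y_0$, and therefore

$$0\le\omega\le\xi,\qquad \omega<D(0)-e=\rho w-y_0<h_*.$$

For an entry at $D(r)$, the quantities in Lemma 1(i) are $y=y_0+\xi$ and $2q=g^2r(2w+ar)$. Using (13) and $R(w,r+\eta)^2-R_*^2=2q+2a\eta g^2r$, we find

$$S^2\triangleq y^2-2q=y_0^2+2\tau'\xi-2a\eta\omega.\tag{16}$$

Since $y_0\ge\tau+2\eta$, we have $y_0^2\ge4\eta h_*$. Thus $S^2\ge y_0^2/2$, and we take $S>0$.

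It follows that $D(r)<w+g^2r-\sqrt{2q}$. At $r=e$, the right side equals $e$, so $D(e)>e$ is impossible. As $D$ is non-increasing, our assumption forces $r<e$. The right side is then the entry time of the DEC continuation. By continuity, some DEC-ACC continuation enters exactly at $D(r)$. At each position it is no faster than the plan, so the speed bound does not limit it before release.

By (16),

$$y_0-S\le\frac{2\eta\xi}{(1+1/\sqrt2)\,y_0}\le\frac\xi g.$$

The entry speed $y_0+\xi+gS$ is therefore at least $(1+g)y_*$. The continuation releases the resource by

$$D(0)+\theta_*\le w-y_*+\theta_*=e+h_*,$$

so it is a certificate.

(iii) We have $m_*=1+R_*^2/2-ag^2\eta_*^2>1$, because $R_*\ge2g\eta_*$. This verifies the condition for $\tau=0$.

Suppose that $s_n$ is the obedient agent of least index that never releases the resource. It never commits, since a committed obedient agent always completes its crossing. By the guard, every obedient agent of larger index comes to rest permanently at a position at most $-m_*$. All remaining agents eventually release the resource, so $s_n$ reaches $\langle0,0\rangle$ in Step 3.

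At any sufficiently late $t_k$, each other window has either ended or starts no earlier than

$$t_k-\tau+\sqrt{2m_*/a}\ge t_k+\sqrt{2/a}.$$

Since $V\ge\sqrt{2a}$, crossing from rest takes $\sqrt{2/a}$. Thus $s_n$ crosses, a contradiction. ∎

### E. Proof of Theorem 2(ii) in Section IV-B

With $X,Y$ as in Appendix C, the inequality $(R-2X)^2\ge0$ gives $R\le Y/4+X-1/(2X)$. Since $F(w)\le w/2$,

$$P(w,\eta)-F(w)\ge\psi(\eta)\triangleq\frac1{2g^2\eta}-\frac{a\eta}4.$$

By (4), $e_{i+2}-e_i\ge1/V+\psi(\eta_i)$. The function $\psi$ is convex and decreasing. Summing and applying Jensen's inequality,

$$\frac{2(T+V)}{N-2}\ge\frac1V+\psi\Big(\frac T{N-2}-\tau\Big).$$

Since $\psi(\eta)\to\infty$ as $\eta\downarrow0$, this proves $H_f>\tau$ and (8). It also gives $2H_f\ge\psi(H_f)\ge1/(4H_f)-H_f/4$, and hence $H_f\ge1/3$.

For the upper bound, Proposition 3 gives $\eta_*\le R_*/G\le1$. If $V\ge v_*$, Theorem 1 yields $H_f\le\tau+1$.

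Otherwise, (13) and Proposition 3(ii) give $V<gw_*+\sqrt2<5\tau+10$. Use Steps 1 and 2 of Algorithm 1 without the guard, with $\tau'=\tau+\Delta$ and the headway

$$h=\tau'+\frac1V+\frac V8.$$

Place the staging line so far back that the plan reaches the speed $V$ at least $h+\tau'$ before committing. Safety holds as in Theorem 1(i).

Counted from the commit time, the planned occupation is $(V/2,\,V/2+1/V)$. Whenever the planned state is committed, the successor's observed window starts at $V/2+h$. The predecessor's window ends by

$$-\tau'+V-\sqrt{2\big(V(h-\tau')-1\big)}\le V/2.$$

The plan is thus its own certificate. Letting $\Delta\to0$ gives $H_f\le\tau+1/V+V/8$, which implies (9). ∎

### F. Proof of Theorem 3(ii) in Section IV-C

We use the shifted positions and the notation of Lemma 2. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Fix a sufficiently small $\delta>0$ with $\delta^2<a$, and then a sufficiently small $c>0$.

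Let $\Lambda=\log_2(2+V)$ and $h=c/\Lambda^2$. Suppose that a $2$-safe protocol has $T\le Nh$. We find three agents with nearly equal states and let the outer two force a conflict with the middle one.

*Step 1: Many agents approach at the same time.* The nominal occupations are disjoint, so at least $N/2$ of them last at most $2h$. Each of these agents passes $0$ with speed at least $1/(2h)-2h\ge1/(4h)$. A dyadic decomposition gives $U\in[1/(4h),V]$ such that at least $N/(2\Lambda)$ agents pass $0$ with speed in $[U,2U]$.

Between $U/8$ and $U/16$ time units before passing $0$, such an agent satisfies

$$\tfrac78U\le v\le\tfrac{17}8U,\qquad \tfrac1{20}U^2\le-p\le\tfrac{17}{64}U^2.\tag{17}$$

The lower bound on $v$ and the upper bound on $-p$ hold throughout the last $U/8$ time units, and they imply $q>U^2/9$. Since $q<0$ initially, this period starts after time $0$.

By averaging over $[0,Nh]$, at some time at least $U/(32\Lambda h)$ agents satisfy (17). Take this time as the origin. For each of these agents, put $x^\circ=-p/v\in[x,z]$. Then $z<\frac78U$, and all of $x$, $x^\circ$, $z$ and $z-x^\circ=z^2/(2v)$ are $\Theta(U)$.

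*Step 2: These agents are ordered.* Apply Lemma 2 to any two of them, with the faster one as $s_j$.

- If $\alpha\le-\frac12$, then $x_j<x_m$, and the non-decreasing function $\ell_{jm}$ is at least $\frac12$ at $x_j$.
- If $\beta\ge\frac12$, then $x_m<x_j$, and the non-increasing function $\ell_{mj}$ is at least $\frac12$ at $z_j$.

Number the agents by increasing $x$. Then, for $n<n'$,

$$\ell_{nn'}\ge\tfrac12\quad\text{on }[x_n,z_{n'}].\tag{18}$$

Moreover, if $v_n>v_{n'}$, the gap between their ACC continuations is at least $\frac12$ at time $x_n$.

Evaluating (18) at $x^\circ_{n'}$ and $z_{n'}$ shows that $x^\circ$ and $z$ also increase with the index. Let $M=\lceil\Lambda\rceil+4$. For small $c$ there are at least $M$ agents in the list, and some $M$ consecutive ones have values of $x^\circ$ and $z$ within $O(M\Lambda h)=O(c)$ of each other. We have

$$v=\frac{z^2}{2(z-x^\circ)},\qquad p=-vx^\circ.$$

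For small $c$, their speeds therefore differ by at most $\delta$ and their positions by at most $\delta U$. Their ACC continuations stay within $O(\delta U)$ of each other up to the resource, so their values of $x$ differ by $O(\delta)$. We may also assume that $U\ge1/\delta$.

The $M-1$ numbers $\ell_{n,n+1}(x_{n+1})$ in this block lie in $[\frac12,V]$. They cannot each exceed twice the previous one. Hence there are consecutive agents $s_i,s_j,s_k$ with

$$B\triangleq\ell_{ij}(x_j)\ge\tfrac12,\qquad \ell_{jk}(x_j)\le2B+O(\delta^2)\le3B.\tag{19}$$

From now on $s_i$ and $s_k$ disobey. Until $s_j$ reaches $0$, its speed is at least $\sqrt{2q_j}=\Omega(U)$, so the mirroring used below is admissible.

*Step 3: The predecessor gets in front.* Let $r=\min\{x_j,B/(2\delta)\}$ and $t'=x_j-r$. Then $r=\Omega(1/\delta)$ and $B=O(\delta r)$. Both disobedient agents mirror $s_j$ on $[0,t']$.

The symbols $x_n,z_n,\ell$ keep their values at time $0$. Let $z$ and $\ell'$ denote the values of $z_j$ and $\ell$ at $t'$. Then $t'+z\in[x_j,z_j]$, so $z\ge r$. We claim that, at $t'$,

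$$0<p_i-p_j=O(\delta z),\qquad \alpha>-\tfrac12,\qquad 0\le\ell'_{jk}(z)=O(\delta z).\tag{20}$$

Here and below, $\alpha$ and $\beta$ refer to $s_m=s_i$.

For the first claim, $p_i-p_j\le\ell_{ij}(t')\in[B/2,3B/2]$, with equality unless the speed bound has intervened. If it has, then $s_i$ was initially faster than $s_j$, and its ACC continuation reaches $V$ by $t'$. The gap between the two ACC continuations is non-decreasing, reaches $\frac12$, and grows by at most $\delta^2/(2a)<\frac12$ after $t'$. It is therefore positive at $t'$, and the actual gap is no smaller.

The second claim follows from Lemma 2(i). If $v_i\ge v_j$ at $t'$, then $\alpha\ge p_i-p_j>0$. Otherwise the speed difference has been constant, and $\alpha\ge\beta=\ell_{ij}(t'+z)\ge\frac12$.

For the third claim, suppose first that $s_k$ was initially no faster than $s_j$. Then

$$\ell'_{jk}(z)=\ell_{jk}(t'+z)\in\big[\tfrac12,\,3B+\delta z\big].$$

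Otherwise $\frac12\le\ell_{jk}(t'+z)\le\ell'_{jk}(z)\le\ell_{jk}(0)$. The affine function $\ell_{jk}$ is at most $3B$ at $x_j$ and is positive at $z_j=x_j+\Omega(U)$. Hence $\ell_{jk}(0)=O(B)$. This proves (20).

*Step 4: The predecessor forces $s_j$ to brake.* Move the time origin to $t'$, and let $s_i$ follow DEC. Let $t_{\rm c}\le z$ be the time at which $s_j$ reaches $0$.

Whatever $s_k$ does, one of the closed conditions $\alpha\le-\frac12$ and $\beta\ge\frac12$ holds at each time in $[0,t_{\rm c}]$, by Lemma 2(ii). While $p_i>p_j$, they exclude each other by Lemma 2(i). By (20) and continuity, $\beta\ge\frac12$ for as long as $p_i>p_j$. At a first time with $p_i=p_j$, we would have $v_i\le v_j$ and thus $\beta\le0$. Therefore $p_i>p_j$ on $[0,t_{\rm c}]$.

Let $E(t)$ be the lead of $s_j$ over its own DEC continuation from time $0$. On $[0,t_{\rm c}]$,

$$E(0)=E'(0)=0,\qquad 0\le E''\le2,\qquad E(t)\le\ell'_{ij}(t)=O(\delta z).$$

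That continuation has speed $\Omega(U)$ up to time $z=O(U)$, so $E(t_{\rm c})=\Omega(U)(z-t_{\rm c})$. Together with the convexity of $E$, this gives

$$z-t_{\rm c}=O(\delta),\qquad E'=O(\delta)\ \text{ on }[0,\tfrac34z].\tag{21}$$

*Step 5: The successor hits $s_j$.* Meanwhile, let $s_k$ hold its speed until

$$\Gamma(t)\triangleq p_j-p_k+(v_j-v_k)(z-t)$$

vanishes. During this phase, $\Gamma'=(E''-1)(z-t)$. By (20) and (21), $\Gamma(0)\ge0$ and $\Gamma(t)\le O(\delta z)-tz/2$ for $t\le\frac34z$. Thus $\Gamma$ vanishes at a time $t''=O(\delta)$, when $b\triangleq v_k-v_j=O(\delta)$.

From $t''$, let $s_k$ mirror $s_j$. Without the speed bound, the gap $p_j-p_k$ at $t_{\rm c}$ would be $b(z-t_{\rm c})=O(\delta^2)$. The bound reduces the speed of $s_k$ by at most

$$\big(v_j(t)-v_j(t'')\big)_+\le\big(E'(t)-(t-t'')\big)_+.$$

On $[t'',\frac34z]$, this is $O(\delta)$ and vanishes outside an interval of length $O(\delta)$. For $t>\frac34z$ it vanishes, because $E'(t)\le O(\delta)+z/2$ and $z=\Omega(1/\delta)$.

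Consequently $|p_k(t_{\rm c})|=O(\delta^2)<\frac12$. Agents $s_j$ and $s_k$ share the resource at $t_{\rm c}$, contradicting $2$-safety. Every $2$-safe protocol therefore has $T>Nh$. ∎
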